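\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{properties}[theorem]{Properties}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Extremal behaviour of sample geometric quantiles\\ and halfspace depths: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
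Singha, Kratz and Vadlamani described the almost sure behaviour of sample geometric quantiles and of sample halfspace depth when one moves towards the extremes as the sample grows. We give short, self-contained proofs of both results, under weaker hypotheses. For quantiles, the limits are read off the first two moments of a single vector, and no condition linking the level to the sample size is needed. For the depth, random thinning and Carath\'eodory's theorem replace the theory of weighted empirical processes, and no condition on the capacity function is needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Multivariate data carry no canonical order, so a geometric criterion is needed to say which points are extreme. Two standard criteria are the geometric quantiles of \citet{Chaudhuri} and the halfspace depth of \citet{Tukey}. Both are computed from a sample, and one would like to know how far into the extremes a sample of size $n$ can be trusted.

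For a fixed measure, the extremal behaviour is well understood. \citet{GS} found the direction and the magnitude of extreme geometric quantiles, and \citet{PV} treated measures with atoms, such as the empirical measure of a fixed sample. \citet{HE} obtained the decay of halfspace depth under multivariate regular variation.

\citet{SKV}, henceforth SKV, let the sample size and the extremal parameter vary together. Their main result has two parts: Theorems~3.2--3.4 for geometric quantiles, and Theorem~3.5 for halfspace depth. The proof of the first part takes about thirteen pages and borrows estimates from \citet{GS}. The second part is deduced from a ratio limit theorem of \citet{Alexander} for Vapnik--Chervonenkis (VC) classes. We know of no other approach to these statements. The sequel on depth \citep{SKV25} also rests on Alexander's theorem, and the sequel on quantiles \citep{SKV26} concerns the population version.

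We prove both parts in full, from textbook facts.

For geometric quantiles, we first make the optimality condition an exact statement about \emph{unit} vectors, even when the quantile falls on an observation. The quantities to be studied then become the mean, the second moment and the variance of one vector $D$, and a single inequality identifies the limit of $D$. The formula for the variance of a spatial sign is known: \citet[Proposition~3.6]{SKV26} use it to bound population quantiles from below. Here it gives the exact asymptotics.

For halfspace depth, we delete observations at random and ask whether the point has left the convex hull of those that remain. This kind of thinning goes back to \citet{CS}, and its link with halfspace depth appears in \citet{Agarwal}. We bound the probability of leaving the hull by the union bound over blocks that \citet{BHMZ} used for stable compression schemes. Closely related estimates are those of \citet{HLO} for random convex hulls and of \citet{CG} for convex programs with discarded constraints. Our contribution is to combine these two devices and to show that they suffice for the theorem of SKV.

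\medskip
\noindent{\it Notation.} Throughout, $X,X_1,X_2,\ldots$ are i.i.d.\ with law $\pr$ on $\real^d$, and $\pr_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. Probabilities of events are written $\Pr$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean, and $S^{d-1}$ is the unit sphere. Once $u\in S^{d-1}$ is fixed, $\Pi x=x-\langle x,u\rangle u$ is the projection onto $u^\perp$.

\medskip
\noindent{\it Structure of the paper.} Section~\ref{sec:measures} gives the definitions and lists the standard facts that we use. The theorems are stated in Section~\ref{sec:sample}, where they are compared with those of SKV, and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes.

\section{Multivariate geometric measures}\label{sec:measures}

\subsection{Geometric quantiles}

\begin{definition}[Sample geometric quantile; \citealp{Chaudhuri}]
For $u\in S^{d-1}$ and $0<\alpha<1$, the sample geometric quantile $\hat q_n(\alpha u)$ is a minimiser over $q\in\real^d$ of
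\begin{equation}\label{eq:objective}
\frac1n\sum_{i=1}^n\big(\|X_i-q\|-\|X_i\|\big)-\langle\alpha u,q\rangle .
\end{equation}
\end{definition}

This function is convex and tends to infinity with $\|q\|$, so minimisers exist. If there are several, any one may be taken.

The subdifferential of a sum of finite convex functions is the sum of their subdifferentials \citep[Theorem~23.8]{Rockafellar}. Applied to \eqref{eq:objective}, this gives the usual optimality condition \citep[see][]{Chaudhuri}: at $q=\hat q_n(\alpha u)$ there are vectors $s_1,\ldots,s_n$ such that
\begin{equation}\label{eq:foc}
\|s_i\|\le1,\qquad q-X_i=\|q-X_i\|\,s_i,\qquad \frac1n\sum_{i=1}^n s_i=\alpha u .
\end{equation}

\subsection{Halfspace depth}

\begin{definition}[Halfspace depth; \citealp{Tukey}]
The depth $HD(y,\pr)$ of $y\in\real^d$ is the infimum of $\pr(H)$ over the closed halfspaces $H$ that contain $y$.
\end{definition}

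Thus $N_n(y):=n\,HD(y,\pr_n)$ is the least number of observations among $X_1,\ldots,X_n$ in a halfspace containing $y$. It is nondecreasing in $n$.

\begin{properties}\label{prop:standard}
We use three standard facts.
\begin{itemize}
\item[(i)] (Carath\'eodory) A point in the convex hull of $F\subset\real^d$ lies in the convex hull of at most $d+1$ points of $F$.
\item[(ii)] A nonempty compact convex set $K$ has a unique point $z$ nearest to a given $y$, and $\langle w-y,z-y\rangle\ge\|z-y\|^2$ for all $w\in K$.
\item[(iii)] (Chernoff) If $Z$ is binomial, $\E Z\le\mu$ and $0<\eps<1$, then $\Pr(Z\ge(1+\eps)\mu)\le e^{-\eps^2\mu/3}$.
\end{itemize}
\end{properties}

\section{Sample versions and applications}\label{sec:sample}

\subsection{Empirical multivariate geometric quantiles}

\begin{theorem}\label{thm:quantile}
Assume that $\pr$ is not supported on a straight line. Let $u\in S^{d-1}$, and let $\alpha_n\in(0,1)$ be any sequence tending to $1$. Write $\hat q_n(\alpha_nu)=r_n\theta_n$ with $r_n\ge0$ and $\theta_n\in S^{d-1}$. The following hold almost surely.
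\begin{itemize}
\item[(i)] $r_n\to\infty$ and $\theta_n\to u$.
\item[(ii)] If $\E\|X\|<\infty$, then
\begin{align}
r_n(\alpha_nu-\theta_n)&\longrightarrow-\E\,\Pi X,\label{eq:lim1}\\
\hat q_n(\alpha_nu)-r_nu-\frac1n\sum_{i=1}^n\Pi X_i&\longrightarrow0.\label{eq:lim2}
\end{align}
\item[(iii)] If $\E\|X\|^2<\infty$ and $\Sigma$ is the covariance matrix of $X$, then
\begin{align}
r_n^2\,\langle\alpha_nu-\theta_n,\theta_n\rangle&\longrightarrow-\tfrac12\,\E\|\Pi X\|^2,\label{eq:lim3}\\
r_n^2\,(1-\alpha_n)&\longrightarrow\tfrac12\big(\tr\Sigma-\langle\Sigma u,u\rangle\big)>0.\label{eq:lim4}
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) is Theorem~3.2 of SKV. The limits \eqref{eq:lim1} and \eqref{eq:lim3} form their Theorem~3.3, and \eqref{eq:lim2} and \eqref{eq:lim4} form their Theorem~3.4. They also assume that $\pr$ has a locally bounded density, that $\sum_n\exp(-n(1-\alpha_n)^2)<\infty$ in (ii) and (iii), and that $n(1-\alpha_n)^3\to\infty$ in (iii). None of this is needed. Moreover, the null set in our proof depends neither on $u$ nor on $(\alpha_n)$, so the levels may be chosen from the data.
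\end{remark}

\subsection{Empirical multivariate halfspace depth}

\begin{theorem}\label{thm:depth}
Let $\pr$ be any probability measure on $\real^d$, let $x\ne0$, and let $(t_n)$ be a sequence of real numbers such that
\begin{equation}\label{eq:loglog}
\frac{n\,HD(t_nx,\pr)}{\log\log n}\longrightarrow\infty .
\end{equation}
Then
\[
\frac{HD(t_nx,\pr_n)}{HD(t_nx,\pr)}\longrightarrow1\quad\text{almost surely.}
\]
\end{theorem}

\begin{remark}
Theorem~3.5 of SKV has the same conclusion. It assumes that $t_n\to\infty$ and that $HD(t_nx,\pr)>\gamma_n$ for large $n$, where the positive sequence $(\gamma_n)$ satisfies
\[
n^{-1}\log\log n=o(\gamma_n)\qquad\text{and}\qquad n^{-1}\log g(\gamma_n)=o(\gamma_n),
\]
and $g$ is the capacity function of \citet{Alexander}. The first of these two conditions already gives \eqref{eq:loglog}, so the second can be dropped. Like theirs, our theorem concerns a fixed $x$. We do not treat the later version of \citet{SKV25}, which is uniform over a ball and keeps the condition on $g$.
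\end{remark}

The main step is a lower tail bound whose constants do not depend on the measure or on the point.

\begin{proposition}\label{prop:tail}
For each $0<\eps<1$ there is a constant $C=C(d,\eps)$ such that, for every $\pr$, every $y\in\real^d$ and every $n\ge1$,
\[
\Pr\big(N_n(y)\le(1-\eps)np\big)\le C\,e^{-\eps^2np/4},\qquad\text{where }p=HD(y,\pr).
\]
\end{proposition}

\subsection{Illustration and discussion}

\begin{example}
SKV illustrate \eqref{eq:lim4} numerically with $\alpha_n=1-10^{-n/10^4}$ and with $\alpha_n=1-\sqrt{2\log n/n}$. In both cases $n(1-\alpha_n)^3\to0$, so their Theorem~3.4(ii) does not apply. Theorem~\ref{thm:quantile} covers both.
\end{example}

\begin{example}
Suppose that $HD(tx,\pr)/V(t)\to\ell\in(0,\infty)$ as $t\to\infty$, as in the regularly varying setting of \citet{HE}. By Theorem~\ref{thm:depth}, $HD(t_nx,\pr_n)/V(t_n)\to\ell$ almost surely whenever $t_n\to\infty$ and $nV(t_n)/\log\log n\to\infty$.
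\end{example}

The hypotheses that disappear belong to the steps that we avoid. SKV treat an observation equal to the quantile as an error of size $1/n$ in \eqref{eq:foc}. That error is later multiplied by $r_n$ or $r_n^2$, so they need an a priori bound on $r_n$. They obtain it from a Bernstein-type inequality and the Borel--Cantelli lemma, which restricts $\alpha_n$. Our proof has no such error term, and its only probabilistic input is the strong law of large numbers. In addition, the inequality \eqref{eq:key} replaces their two separate expansions, and the variance formula \eqref{eq:variance} replaces their computation in coordinates.

For the depth, Alexander's theorem controls $\pr_n(H)/\pr(H)$ for every halfspace of mass at least $\gamma_n$. Only the smallest mass among the halfspaces containing a given point matters, and it can be controlled through a bounded number of halfspaces. This removes the need for VC theory, symmetrisation or chaining.

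\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:quantile}}

By the strong law of large numbers, the following hold almost surely. First, $\pr_n(B)\to\pr(B)$ for every closed ball $B$ with rational centre and radius. Second, for each $k\in\{1,2\}$ with $\E\|X\|^k<\infty$, the sample moments of order at most $k$ converge to those of $X$, and the sample mean of $\|x\|^k\mathbf 1_{\{\|x\|>M\}}$ converges to its expectation for every integer $M$. Fix such a realisation. The rest of the proof is deterministic. We write $\alpha,r,\theta$ for $\alpha_n,r_n,\theta_n$, and $q=r\theta$.

\medskip
\noindent{\it Step 1: exact identities.} Take $s_1,\ldots,s_n$ as in \eqref{eq:foc}. The hypothesis on $\pr$ forces $d\ge2$, so each $s_i$ is the midpoint of two unit vectors $s_i^+$ and $s_i^-$. If $X_i\ne q$, then $s_i$ is a unit vector and $s_i^\pm=s_i$. Let $(Y,S)$ be chosen uniformly among the $2n$ pairs $(X_i,s_i^\pm)$, and write $\E_n$ for the average over these pairs. Then $Y$ has law $\pr_n$, and
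\[
\|S\|=1,\qquad q-Y=\|q-Y\|\,S,\qquad\E_nS=\alpha u .
\]
Put $D=r(\theta-S)$. Since $u$, $\theta$ and $S$ are unit vectors,
\begin{align}
\E_n\|S-u\|^2&=2(1-\alpha),\label{eq:sign}\\
\E_nD&=r(\theta-\alpha u),\label{eq:mean}\\
\E_n\|D\|^2&=2r^2\langle\theta-\alpha u,\theta\rangle,\label{eq:second}\\
\E_n\|D\|^2-\|\E_nD\|^2&=r^2(1-\alpha^2).\label{eq:variance}
\end{align}

\noindent{\it Step 2: comparison of $D$ with $\Pi Y$.} We have $D=q-rS=Y+\lambda S$, where $\lambda=\|q-Y\|-\|q\|$ satisfies $|\lambda|\le\|Y\|$. In particular $\|D\|\le2\|Y\|$. Also $\langle D,\theta+S\rangle=0$. Hence
\[
\Pi D-\Pi Y=\lambda\,\Pi(S-u),\qquad\langle D,u\rangle=\tfrac12\big\langle D,(u-\theta)+(u-S)\big\rangle .
\]
These are the components of $D-\Pi Y$ orthogonal to $u$ and along $u$. Therefore
\begin{equation}\label{eq:key}
\|D-\Pi Y\|\le\|Y\|\,W,\qquad\text{where }W=2\|S-u\|+\|\theta-u\|\le6 .
\end{equation}

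\noindent{\it Step 3: part (i).} Suppose that $q\to q_*\in\real^d$ along a subsequence. Since $\pr$ is not supported on the line $q_*+\real u$, some closed rational ball $B$ with $\pr(B)>0$ misses that line. By compactness of $B$, there is $c>0$ such that $\|S-u\|\ge c$ whenever $Y\in B$ and $q$ is close enough to $q_*$. Then \eqref{eq:sign} gives $2(1-\alpha)\ge c^2\,\pr_n(B)\to c^2\,\pr(B)>0$ along the subsequence, a contradiction. So $r\to\infty$.

Next, take an integer $M$ such that $B'=\{x:\|x\|\le M\}$ has $\pr(B')>0$. If $Y\in B'$, then
\[
\|\theta-u\|\le\|D\|/r+\|S-u\|\le2M/r+\|S-u\| .
\]
Averaging and using \eqref{eq:sign}, we get $\pr_n(B')\,\|\theta-u\|\le2M/r+\sqrt{2(1-\alpha)}\to0$. So $\theta\to u$.

\medskip
\noindent{\it Step 4: parts (ii) and (iii).} Let $k\in\{1,2\}$ with $\E\|X\|^k<\infty$. By \eqref{eq:sign} and part (i), $\E_nW^k\to0$. By \eqref{eq:key}, for every positive integer $M$,
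\[
\E_n\|D-\Pi Y\|^k\le M^k\,\E_nW^k+6^k\,\E_n\big[\|Y\|^k\mathbf 1_{\{\|Y\|>M\}}\big].
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that $\E_n\|D-\Pi Y\|^k\to0$. Since $Y$ has law $\pr_n$, it follows that
\[
\E_nD\to\E\,\Pi X\qquad\text{and, if }k=2,\qquad\E_n\|D\|^2\to\E\|\Pi X\|^2 .
\]
Now \eqref{eq:mean} gives \eqref{eq:lim1}, and \eqref{eq:second} gives \eqref{eq:lim3}. From \eqref{eq:variance},
\[
r^2(1-\alpha^2)\to\E\|\Pi(X-\E X)\|^2=\tr\Sigma-\langle\Sigma u,u\rangle .
\]
This limit is positive because $\pr$ is not supported on the line $\E X+\real u$. Dividing by $1+\alpha\to2$ gives \eqref{eq:lim4}.

Finally, the two components of $q-ru$ are
\[
\Pi q=\Pi\,\E_nD\to\E\,\Pi X\qquad\text{and}\qquad\langle q,u\rangle-r=-\frac{\|\Pi q\|^2}{r\,(1+\langle\theta,u\rangle)}\to0 .
\]
As $\frac1n\sum_i\Pi X_i\to\E\,\Pi X$, this proves \eqref{eq:lim2}. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}

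Mark each of $X_1,\ldots,X_n$ with probability $\eps$, independently of everything else. Let $K$ be the convex hull of the marked observations, which may be empty. Given the sample, some halfspace containing $y$ holds exactly $N_n(y)$ observations. If none of these is marked, then $y\notin K$. Hence
\begin{equation}\label{eq:thin}
\E\big[(1-\eps)^{N_n(y)}\big]\le\Pr(y\notin K).
\end{equation}

Let $L=\lceil4(d+1)/\eps\rceil$, and let $J\subset\{1,\ldots,n\}$ range over the unions of $d+1$ residue classes modulo $L$. There are at most $L^{d+1}$ such sets, and $|J|\le(d+1)(n/L+1)\le\eps n/4+d+1$. Let $z_J$ be the point nearest to $y$ in the convex hull of the marked observations with index in $J$, with $z_J=y$ if there are none. Put
\[
H_J=\{w\in\real^d:\langle w-y,z_J-y\rangle\le0\}.
\]
This set is either $\real^d$ or a halfspace containing $y$, so $\pr(H_J)\ge p$.

If $y\notin K$, then some $H_J$ contains no marked observation. This is trivial when $K$ is empty. Otherwise, let $z\ne y$ be the point of $K$ nearest to $y$. By Carath\'eodory's theorem, $z$ lies in the convex hull of at most $d+1$ marked observations, and their indices belong to some $J$. Then $z_J=z$, and $H_J\cap K=\emptyset$ by Properties~\ref{prop:standard}(ii).

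Now fix $J$ and condition on the observations and marks indexed by $J$, which determine $H_J$. Each remaining observation is marked and lies in $H_J$ with probability at least $\eps p$, independently of the others. A union bound gives
\[
\Pr(y\notin K)\le\sum_Je^{-\eps p\,(n-|J|)}\le C\,e^{-(\eps-\eps^2/4)np},\qquad C=(eL)^{d+1}.
\]
By Markov's inequality, \eqref{eq:thin} and the bound $-(1-\eps)\log(1-\eps)\le\eps-\eps^2/2$,
\[
\Pr\big(N_n(y)\le(1-\eps)np\big)\le(1-\eps)^{-(1-\eps)np}\,\Pr(y\notin K)\le C\,e^{-\eps^2np/4}.
\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}

It remains to group the indices geometrically and apply the Borel--Cantelli lemma. Write $y_n=t_nx$ and $p_n=HD(y_n,\pr)$. Fix $0<\eps<1$ and put $\rho=1+\eps<2$. By \eqref{eq:loglog}, there is $n_0\ge3$ such that $np_n\ge1$ and $\log\log n\le\eps^2np_n/32$ for $n\ge n_0$. Partition these $n$ into the finite sets
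\[
I_{j,k}=\{n\ge n_0:\ \rho^j\le n<\rho^{j+1},\ \ \rho^k\le np_n<\rho^{k+1}\},\qquad j,k\ge0 .
\]
Consider a nonempty $I=I_{j,k}$, with least element $m$ and greatest element $M$. Since $M<\rho m$,
\[
\rho^{k-1}<mp_n\le Mp_n<\rho^{k+2}\qquad\text{for all }n\in I.
\]

\noindent{\it Step 1: two points give the lower bound.} Let $a$ and $b$ be the two outermost of the collinear points $y_n$, $n\in I$. A halfspace containing one of these points contains $a$ or $b$. By Proposition~\ref{prop:tail}, outside an event of probability at most $2Ce^{-\eps^2\rho^{k-1}/4}$,
\[
N_n(y_n)\ge\min\{N_m(a),N_m(b)\}>(1-\eps)\rho^{k-1}\qquad\text{for all }n\in I.
\]

\noindent{\it Step 2: two halfspaces give the upper bound.} For each $n\in I$, choose a halfspace $H_n\ni y_n$ with $M\pr(H_n)<\rho^{k+2}$. It contains $\{tx:t\ge t_n\}$ or $\{tx:t\le t_n\}$. Among the halfspaces of the first kind, keep one with the least $t_n$. Among those of the second kind, keep one with the greatest $t_n$. At most two halfspaces are kept, and together they contain every $y_n$, $n\in I$. By Chernoff's bound, outside an event of probability at most $2e^{-\eps^2\rho^{k+2}/3}$, each of them holds fewer than $\rho^{k+3}$ of $X_1,\ldots,X_M$. In that case
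\[
N_n(y_n)<\rho^{k+3}\qquad\text{for all }n\in I.
\]

\noindent{\it Step 3: summation.} By Steps 1 and 2, outside an event of probability at most $(2C+2)e^{-\eps^2\rho^k/8}$, every $n\in I_{j,k}$ satisfies
\begin{equation}\label{eq:sandwich}
(1-\eps)\rho^{-2}\le\frac{N_n(y_n)}{np_n}=\frac{HD(y_n,\pr_n)}{HD(y_n,\pr)}\le\rho^3 .
\end{equation}
If $I_{j,k}$ contains some $n$, then $j\log\rho\le\log n\le e^{\eps^2np_n/32}\le e^{\eps^2\rho^k/16}$. The probabilities of all the exceptional events therefore add up to at most
\[
(2C+2)\sum_{k\ge0}\Big(1+\frac{e^{\eps^2\rho^k/16}}{\log\rho}\Big)e^{-\eps^2\rho^k/8}<\infty .
\]
Almost surely only finitely many of these events occur. Each $I_{j,k}$ is finite, so \eqref{eq:sandwich} holds for all large $n$. Letting $\eps\to0$ along a sequence completes the proof. \qed

\section{Conclusion}\label{sec:conclusion}

Both parts of the main result of SKV follow from elementary convexity and basic probability. The proofs also show that the sample size plays a different role for the two measures. Extreme sample quantiles obey the limits of Theorem~\ref{thm:quantile} however fast the level tends to $1$, because at this order they depend only on the first two sample moments. The sample depth counts observations in the tail, so the point cannot move out arbitrarily fast. Along a fixed line it is enough, for every distribution, that $n$ times the population depth grows faster than $\log\log n$.

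\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2014)]{Agarwal}
Agarwal, P.~K., S.~Har-Peled, S.~Suri, H.~Y{\i}ld{\i}z and W.~Zhang (2014). Convex hulls under uncertainty. arXiv:1406.6599.

\bibitem[Alexander(1987)]{Alexander}
Alexander, K.~S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. \emph{Probab. Theory Related Fields} 75, 379--423.

\bibitem[Bousquet et~al.(2020)]{BHMZ}
Bousquet, O., S.~Hanneke, S.~Moran and N.~Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}. arXiv:2005.11818.

\bibitem[Campi and Garatti(2011)]{CG}
Campi, M.~C. and S.~Garatti (2011). A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. \emph{J. Optim. Theory Appl.} 148, 257--280.

\bibitem[Chaudhuri(1996)]{Chaudhuri}
Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91, 862--872.

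\bibitem[Clarkson and Shor(1989)]{CS}
Clarkson, K.~L. and P.~W. Shor (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 387--421.

\bibitem[Girard and Stupfler(2017)]{GS}
Girard, S. and G.~Stupfler (2017). Intriguing properties of extreme geometric quantiles. \emph{REVSTAT} 15, 107--139.

\bibitem[Hayakawa et~al.(2021)]{HLO}
Hayakawa, S., T.~Lyons and H.~Oberhauser (2021). Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

\bibitem[He and Einmahl(2017)]{HE}
He, Y. and J.~H.~J. Einmahl (2017). Estimation of extreme depth-based quantile regions. \emph{J. R. Stat. Soc. Ser. B} 79, 449--461.

\bibitem[Paindaveine and Virta(2021)]{PV}
Paindaveine, D. and J.~Virta (2021). On the behavior of extreme $d$-dimensional spatial quantiles under minimal assumptions. In \emph{Advances in Contemporary Statistics and Econometrics}. Springer. arXiv:2001.10877.

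\bibitem[Rockafellar(1970)]{Rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Singha et~al.(2023)]{SKV}
Singha, S., M.~Kratz and S.~Vadlamani (2023). Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths. arXiv:2306.10789. Numbering follows the version dated February 2024.

\bibitem[Singha et~al.(2025)]{SKV25}
Singha, S., M.~Kratz and S.~Vadlamani (2025). Discriminating tail behavior using halfspace depths: population and empirical perspectives. arXiv:2506.01126.

\bibitem[Singha et~al.(2026)]{SKV26}
Singha, S., M.~Kratz and S.~Vadlamani (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347.

\bibitem[Tukey(1975)]{Tukey}
Tukey, J.~W. (1975). Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, Volume~2, 523--531.

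\end{thebibliography}

\end{document}
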